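# Directed cycles and the complexity of strongly monotone equilibrium problems on products of Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study equilibrium problems with $m$ blocks, such as Nash games, whose associated vector field is $\mu$-strongly monotone. Block $j$ influences block $i$ with a Lipschitz constant $\beta_{ij}$. The step size of extragradient methods is governed by the norm of $(\beta_{ij})$, but we show that only directed cycles of influence are costly. Let $\beta_i^*$ be the largest number such that $i$ lies on a cycle whose weights are all at least $\beta_i^*$. On any product of Hadamard manifolds and for any $\delta>0$, the distance to the solution can be halved with $O_\delta((m+m\beta_i^*/\mu)^{1+\delta})$ convex programs for block $i$, for all $i$ at once and independently of curvature. In Euclidean spaces with $m$ fixed, $\delta$ can be removed, and the bound is then optimal when $\beta_i^*\ge\mu$. In Euclidean spaces with $m$ arbitrary, the optimal number of parallel rounds for relative accuracy $\varepsilon$ is $\Theta((\chi/\mu)\log(1/\varepsilon))$ whenever $\chi\ge m\mu$, where $\chi$ is the value of a maximum circulation problem. The lower bounds hold for randomized methods in high dimension.

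*Keywords:* Equilibrium problem, Hadamard manifold, Nash equilibrium, Oracle complexity, Circulation.
*2010 MSC:* Primary 90C33; Secondary 90C60, 91A10.

## 1. Introduction

The equilibrium problem (EP) asks for $x^*\in K$ such that $f(x^*,y)\ge0$ for all $y\in K$. Nash games are among its main applications, in linear spaces and on manifolds [8]. The extragradient method [23], and its version on Hadamard manifolds [6], solve two convex programs per iteration. The step size is inversely proportional to the Lipschitz-type constants of $f$. Since these programs are the expensive part, Ali-Akbari [1] proposed to pose the second one over a half-space. Such half-spaces need not be convex [7], and we do not use them. We take up the question behind that proposal: how many programs does an equilibrium problem really require?

We answer it when $K$ is a product and $f$ is a sum over blocks, so that each program splits into one program per block. The dependence of block $i$ on block $j$ is measured by a constant $\beta_{ij}$, which we view as the weight of an arc $j\to i$. The Lipschitz-type constants are then $\|\beta\|/2$, and the extragradient method makes every block work at the pace set by $\|\beta\|$.

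Sharp results in terms of block constants are known mainly for saddle problems. Zhang, Hong and Zhang [25] gave lower bounds and Wang and Li [24] gave upper bounds. A recent preprint [17] uses a nonlinear construction to show that a rescaled form of the latter is optimal up to logarithms. Luo, Rodomanov and Stich [11] determine the communication cost of two-agent saddle problems among gradient-span methods. Nguyen et al. [16] treat saddle problems with several blocks, with coupling lower bounds built on single edges. Riemannian saddle problems are studied in [13]. In a saddle problem influence is mutual, so its direction plays no role. For monotone variational inequalities, the cyclic method of Song and Diakonikolas [21] depends only on a triangular part of the Lipschitz data. We know of no matching upper and lower bounds for a general directed network.

Assume that the vector field associated with $f$ is $\mu$-strongly monotone, and let $\varepsilon$ be the relative accuracy in distance. Let $\beta_i^*$ be the weight of the weakest arc on the strongest cycle through $i$, and put $\kappa_i=1+\beta_i^*/\mu$. We prove the following.

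1. **Programs per block.** On any product of Hadamard manifolds, block $i$ needs at most $C_m\kappa_i(1+\log\kappa_i)^m\log(1/\varepsilon)$ programs, for all $i$ at once. No curvature bound is assumed. In Euclidean spaces the power of the logarithm disappears. If $\beta_i^*\ge\mu$, the resulting bound is optimal up to a factor depending on $m$, even when all the other blocks are known.

2. **Gradients per block.** In Euclidean spaces, suppose that the program of each block $j$ is $L_j$-smooth, with $L_j\ge\max\{4\mu,\beta_j^*\}$. Then the optimal number of gradient evaluations for block $i$ is $\sqrt{\kappa_iL_i/\mu}\,\log(1/\varepsilon)$, up to a factor depending on $m$. One method attains it for all blocks.

3. **Parallel rounds.** In Euclidean spaces, the optimal number of rounds lies between
$$\frac{\chi}{\mu}\log\frac1\varepsilon-1\qquad\text{and}\qquad\Big(\frac{16\chi}{\mu}+2m+4\Big)\Big\lceil\log_2\frac1\varepsilon\Big\rceil ,$$
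where $\chi$ is the value of the circulation problem (2.4). This holds for every $m$ and every matrix $\beta$.

All lower bounds use quadratic problems of high dimension and apply to randomized methods.

For a two-player game, $\chi=\beta_1^*=\beta_2^*=\min\{\beta_{12},\beta_{21}\}$, so the stronger of the two influences costs nothing. For a single directed cycle, $\chi$ is comparable to the harmonic mean of the weights, whereas the spectral radius is their geometric mean and the norm is their maximum. The second result also separates general-sum from zero-sum games. With coupling $b$ and smoothness $L\ge b\ge\mu$, a quadratic two-player game can require order $\sqrt{Lb}/\mu$ gradients. For quadratic zero-sum games, order $\sqrt{L/\mu}+b/\mu$ suffices up to a subpolynomial factor [24].

Several tools come from earlier work. We use relative-error proximal steps [20], recursive regularization [2, 9], the hierarchy of strong components [22], reflected corrections [12] and the retiming of circuits [10]. The lower bounds build on Nesterov's quadratic example [15] and on the reduction of adaptive methods to block Krylov methods [5]. Related rates for operators with spectrum near the real axis appear in [3].

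Section 2 fixes the setting. Sections 3 and 4 present the two algorithms, and Section 5 proves the lower bounds.

## 2. Preliminaries

All manifolds are finite dimensional. On a Hadamard manifold $M$ we have the comparison inequality [18]
$$d^2(x,y)+d^2(y,z)-2\langle\exp_y^{-1}x,\exp_y^{-1}z\rangle\le d^2(x,z).\tag{2.1}$$
A set-valued vector field $B$ on a closed convex set $K$ is *$t$-strongly monotone* if
$$\langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle\le-t\,d^2(x,y)\qquad\forall u\in B(x),\ v\in B(y).$$
It is *monotone* if this holds with $t=0$. If $0\in B(z)$ and $v\in B(y)$, then
$$t\,d(y,z)\le\|v\|.\tag{2.2}$$
The normal cone $N_K(x)=\{v:\langle v,\exp_x^{-1}y\rangle\le0\ \forall y\in K\}$ is monotone. An *anchor* at $c$ of weight $w>0$ is the field $y\mapsto-w\exp_y^{-1}c$, which is the gradient of $\frac w2d^2(\cdot,c)$. By (2.1) it is $w$-strongly monotone.

**Proposition 2.1.** *If $K$ is nonempty, closed and convex, and $F$ is a continuous $t$-strongly monotone field on $K$ with $t>0$, then $F+N_K$ has exactly one zero.*

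**Proof.** For compact $K$, a zero exists for every continuous field [14]. In general, fix $o\in K$ and intersect $K$ with a closed ball about $o$ of radius greater than $\|F(o)\|/t$. By strong monotonicity the resulting zero is within distance $\|F(o)\|/t$ of $o$, so the ball constraint is inactive. Uniqueness follows from (2.2). □

**Lemma 2.2.** *Let $B$ be $s$-strongly monotone, $s\ge0$, with a zero $z$. Let $z'$ be a zero of $B$ plus an anchor at $x$ of weight $w$. Then*
$$d^2(x,z')+(1+2s/w)\,d^2(z',z)\le d^2(x,z).$$

**Proof.** Since $w\exp_{z'}^{-1}x\in B(z')$, we have $w\langle\exp_{z'}^{-1}x,\exp_{z'}^{-1}z\rangle\le-s\,d^2(z',z)$. Apply (2.1). □

Now let $M=M_1\times\dots\times M_m$ and $K=K_1\times\dots\times K_m$, where $K_i$ is a nonempty closed convex subset of a Hadamard manifold $M_i$. The *Euclidean case* is the case where every $M_i$ is a Euclidean space. We consider
$$f(x,y)=\sum_{i=1}^m f_i(x,y_i),\qquad f_i:K\times M_i\to\mathbb R,\qquad f_i(x,x_i)=0,$$
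under the following conditions.

$(C1)$ Each $f_i(x,\cdot)$ is convex and continuously differentiable, with gradient $g_i(x,\cdot)$.

$(C2)$ $\|g_i(x,y)-g_i(x',y)\|\le\sum_j\beta_{ij}\,d(x_j,x_j')$ for $x,x'\in K$ and $y\in K_i$.

$(C3)$ The field $A$ with components $A_i(x)=g_i(x,x_i)$ is $\mu$-strongly monotone on $K$, where $\mu>0$.

For gradient counts in the Euclidean case we also assume:

$(C4)$ Each $g_i(x,\cdot)$ is $L_i$-Lipschitz.

The field $A$ is continuous, and the solution $x^*$ of the EP is the unique zero of $A+N_K$. A game with costs $u_i$ corresponds to $f_i(x,y)=u_i(y,x_{-i})-u_i(x)$, and then $\beta_{ii}=0$. Condition $(C3)$ holds whenever $f(x,y)+f(y,x)\le-\mu d^2(x,y)$, but it does not require $f$ itself to be monotone. Integrating $(C2)$ along geodesics gives the Lipschitz-type inequality
$$f(x,y)+f(y,z)-f(x,z)\ge-\sum_{i,j}\beta_{ij}\,d(x_j,y_j)\,d(y_i,z_i)\ge-\frac{\|\beta\|}2\big(d^2(x,y)+d^2(y,z)\big).$$

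A method knows $K$, $\mu$, $\beta$ and, when relevant, the $L_i$. It accesses block $i$ through two kinds of *calls*:

- A *gradient call* returns $g_i(x,y)$.
- A *program call* returns the minimizer over $K_i$ of $f_i(x,\cdot)+\sum_s\frac{w_s}2d^2(\cdot,c_s)$, where all $w_s>0$.

Other computations, including projections onto $K_i$, are not counted. A *round* is a batch of calls, all chosen before any of their answers is seen. Batch sizes are bounded independently of the dimension. Starting from $x^0\in K$, the goal is to find $y$ with
$$d(y,x^*)\le\varepsilon\,d(x^0,x^*),\qquad 0<\varepsilon\le\tfrac12.\tag{2.3}$$

**Definition 2.3.** Give the arc $j\to i$ the weight $\beta_{ij}$, and count loops as cycles. Let $\beta_i^*$ be the maximum, over directed cycles through $i$, of the least weight on the cycle. A matrix $\varphi\ge0$ is a *circulation* if $\sum_j\varphi_{ij}=\sum_j\varphi_{ji}$ for all $i$. Put
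$$\chi=\max\Big\{\sum_{i,j}\varphi_{ij}:\ \varphi\text{ is a circulation},\ \ \varphi_{ij}\le\beta_{ij}a_ia_j,\ \ a\ge0,\ \ \sum_i a_i^2=1\Big\}.\tag{2.4}$$

**Remark 2.4.** If $\beta$ is symmetric, then $\chi$ is its largest eigenvalue. If the arcs of positive weight contain no cycle, then $\chi=0$.

If they form a single cycle with weights $b_1,\dots,b_k$, then $\chi$ lies between $H/2$ and $H$, where $H=k/\sum_l b_l^{-1}$. Indeed, a circulation takes a constant value $\varphi$ on the cycle, and $1\ge\sum_l a_{l-1}a_l\ge\varphi\sum_l b_l^{-1}$. For the other inequality, take $a_l^2=\varphi(b_l^{-1}+b_{l+1}^{-1})$.

## 3. Nested proximal algorithm

For $C\subseteq\{1,\dots,m\}$, let $K_C=\prod_{i\in C}K_i$. Freeze the blocks outside $C$ at feasible points and write $A_C=(A_i)_{i\in C}$. This field is monotone on $K_C$, by $(C3)$ applied to profiles that agree outside $C$.

**Definition 3.1.** A *$t$-problem on $C$* is a field consisting of $A_C+N_{K_C}$ and finitely many anchors of total weight at least $t$.

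Let $B$ be any $t$-strongly monotone field with zero $z$, and let $x$ be feasible. A *halving* from $x$ returns a feasible $y$ with $d(y,z)\le\frac12d(x,z)$. A *$t$-step* from $x$ returns a feasible $y$ such that some $v\in B(y)$ satisfies $\|v\|\le\frac t2d(x,z)$. In the Euclidean case it also returns $v$.

Call the arc $j\to i$ *$t$-heavy* if $\beta_{ij}>t/(8m)$. For $|C|\ge2$, let $\theta(C)$ be the largest $\theta$ such that the arcs within $C$ of weight at least $\theta$ make $C$ strongly connected. Put $\theta(\{i\})=\beta_{ii}$. In both cases
$$\theta(C)\le\beta_i^*\qquad\forall i\in C.\tag{3.1}$$

**Algorithm 3.2.** Fix $R\ge1$. Given a $t$-problem on $C$ and $x\in K_C$, apply the first of the following cases that fits.

**Case 1 (program).** *If $C=\{i\}$ and the loop at $i$ is not $t$-heavy, minimize over $K_i$ the sum of $f_i(x,\cdot)$ and the squared-distance terms of the anchors. Here $x$ is completed by the frozen blocks.*

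**Case 2 (sweep).** *If the $t$-heavy arcs do not make $C$ strongly connected, list its strong components $C_1,\dots,C_p$ so that no $t$-heavy arc leads to an earlier component. For $q=1,\dots,p$, apply the algorithm three times in succession to the $t$-problem on $C_q$, starting from $x_{C_q}$. Earlier components are frozen at their new values and later ones at $x$.*

**Case 3 (lift).** *Otherwise put $t'=\max\{Rt,\,8m\theta(C)\}$, which exceeds $t$. Run the procedure of Lemma 3.5, with the halvings of Lemma 3.4. Use the algorithm for all $t'$-steps on $C$.*

At level $t'$ the set $C$ falls under Case 1 or Case 2, so the recursion is finite. Below, $c$ denotes a universal constant. We put $\Lambda(\rho)=1+\log\rho$ in general and $\Lambda(\rho)=1$ in the Euclidean case.

**Lemma 3.3.** *Let $B$ be $t$-strongly monotone with zero $z$.*

1. *After $k$ successive $t$-steps from $x$, we have $d(y,z)\le2^{-k}d(x,z)$ and $\|v\|\le t\,d(x,y)/(2^k-1)$.*
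2. *If $v\in B(y)$ and $\|v\|\le\frac t3d(x,y)$, then $y$ is a valid result of a $t$-step from $x$.*

**Proof.** 1) By (2.2) each step is a halving, so $\|v\|\le2^{-k}t\,d(x,z)$. Moreover $(1-2^{-k})d(x,z)\le d(x,y)$.

2) By (2.2), $d(y,z)\le\frac13d(x,y)$. Hence $d(x,y)\le\frac32d(x,z)$. □

**Lemma 3.4.** *Let $B$ consist of $A_C+N_{K_C}$ and possibly some anchors. Suppose that $B$ is $s$-strongly monotone and $\rho=t'/s\ge1$. A halving for $B$ can be carried out with at most $c\rho\Lambda(\rho)$ $t'$-steps for $t'$-problems on $C$.*

**Proof.** Let $z$ be the zero of $B$. Add an anchor at the current point $x$ of weight $t'$, and let $z'$ be the new zero. Lemma 2.2 gives
$$d(x,z')\le d(x,z),\qquad d(z',z)\le\Big(1-\frac1{3\rho}\Big)d(x,z).$$
After $\lceil\log_2(6\rho)\rceil$ $t'$-steps from $x$ we obtain $y$ with $d(y,z')\le d(x,z)/(6\rho)$. Hence $d(y,z)\le(1-\frac1{6\rho})d(x,z)$, and $O(\rho)$ repetitions give a halving.

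In the Euclidean case, make only two $t'$-steps. They give $y$ and $v'=v+t'(y-x)$, where $v\in B(y)$ and $\|v'\|\le\frac{t'}3\|x-y\|$. Let $x^+$ be the projection of $x-v/t'$ onto $K_C$. Then
$$\begin{aligned}\|x^+-z\|^2&\le\|x-z\|^2-\frac2{t'}\langle v,y-z\rangle+\Big\|\frac{v'}{t'}\Big\|^2-\|x-y\|^2\\&\le\|x-z\|^2-\frac2\rho\|y-z\|^2-\frac89\|x-y\|^2\le\Big(1-\frac1{3\rho}\Big)\|x-z\|^2.\end{aligned}$$
Again $O(\rho)$ repetitions suffice. □

**Lemma 3.5.** *Let $B_0$ consist of a continuous monotone field, the normal cone and anchors of total weight at least $t$. Let $t'>t$ and $n=\lceil\log_2(t'/t)\rceil$. From $x$, compute $x_0$ by four halvings for $B_0$. For $k=1,\dots,n$, let $B_k$ be $B_{k-1}$ plus an anchor at $x_{k-1}$ of weight $2^{k-1}t$. For $k<n$, compute $x_k$ from $x_{k-1}$ by two halvings for $B_k$. Finally compute $y$ by one $t'$-step for $B_n$ from $x_{n-1}$. This procedure is a $t$-step for $B_0$ from $x$.*

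**Proof.** The anchors of $B_k$ have total weight at least $2^kt$. Let $z_k$ be its zero and put $\delta_k=d(x_k,z_k)$. By Lemma 2.2, both $d(x_{k-1},z_k)$ and $d(z_{k-1},z_k)$ are at most $\delta_{k-1}$. Hence $\delta_k\le\delta_{k-1}/4$, and also $\delta_0\le d(x,z_0)/16$.

The last step provides $v'\in B_n(y)$ with $\|v'\|\le\frac{t'}2\delta_{n-1}\le t\delta_0$, and $d(y,z_n)\le\delta_{n-1}/2$. Thus, for $k<n$,
$$d(x_k,y)\le\delta_k+\sum_{j=k}^{n-1}\delta_j+\frac{\delta_{n-1}}2\le3\cdot4^{-k}\delta_0.$$
The vector $v=v'+\sum_{k<n}2^kt\exp_y^{-1}x_k$ belongs to $B_0(y)$, and $\|v\|\le7t\delta_0\le\frac t2d(x,z_0)$. □

**Lemma 3.6.** *Algorithm 3.2 performs a $t$-step. In Case 3 it uses at most $c\rho\Lambda(\rho)$ $t'$-steps, where $\rho=t'/t$.*

**Proof.** We argue by induction along the recursion. Let $B$ be the given $t$-problem and let $y$ be the output.

In Case 1, the optimality condition shows that $v=A_i(y,x_{-i})-g_i(x,y)$ belongs to $B(y)$. By $(C2)$, $\|v\|\le\frac t8d(x_i,y)$, so Lemma 3.3(2) applies.

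In Case 2, the three steps on $C_q$ give a residual $v_q'$ with $\|v_q'\|\le\frac t7d(x_{C_q},y_{C_q})$. For $i\in C_q$, let $e_i$ be the change in $A_i$ when the later components move from $x$ to $y$. Then $v'+e\in B(y)$. No arc from a later component to $i$ is $t$-heavy, so
$$\|e_i\|\le\frac t{8m}\sum_{j\in C}d(x_j,y_j),\qquad\text{and hence}\qquad\|e\|\le\frac t8d(x,y).$$
Since $\frac17+\frac18<\frac13$, Lemma 3.3(2) applies again. In the Euclidean case, computing the residual in Case 1 or Case 2 costs two gradient calls per block.

Case 3 follows from Lemma 3.5. By Lemma 3.4, a halving for $B_k$ costs at most $c\,2^{-k}\rho\Lambda(\rho)$ steps, and these costs form a geometric series. □

**Theorem 3.7.** *Assume $(C1)$–$(C3)$ and put $\kappa_i=1+\beta_i^*/\mu$. In each case below, a deterministic method achieves (2.3) with at most $N_i\log(1/\varepsilon)$ calls to block $i$, for all $i$ simultaneously. The constants depend only on their subscripts.*

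1. *On arbitrary Hadamard manifolds, $N_i=C_m\kappa_i(1+\log\kappa_i)^m$.*
2. *On arbitrary Hadamard manifolds and for any $\delta>0$, $N_i=C_\delta(m\kappa_i)^{1+\delta}$.*
3. *In the Euclidean case, $N_i=C_m\kappa_i$.*
4. *In the Euclidean case under $(C4)$, using only gradient calls, $N_i=C_m\sqrt{\kappa_i(\kappa_i+L_i/\mu)}$.*

**Proof.** Apply Lemma 3.4 to $A+N_K$ with $s=t'=\mu$. It shows that $O(\log(1/\varepsilon))$ $\mu$-steps on the full index set suffice. We count the calls to block $i$ in one such step.

Follow the branch of the recursion that contains $i$. It has $h\le m$ lifts, since they occur on strictly decreasing sets. It has at most $h+1$ sweeps, since a sweep is followed by a program or a lift. Let $\mu=t_0<\dots<t_h$ be the levels and put $\rho_l=t_l/t_{l-1}\ge R$. A lift from level $t$ occurs only if $t<8m\theta(C)$. So (3.1) gives
$$t_h/\mu\le8Rm\kappa_i.$$
By Lemma 3.6, Case 1 is executed for block $i$ at most
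$$3\prod_{l=1}^h3c\rho_l\Lambda(\rho_l)\tag{3.2}$$
times. The gradient calls made in Euclidean sweeps are of no greater order, because each sweep triggers three steps below it.

Since $\prod_l\rho_l=t_h/\mu$, the choice $R=1$ proves (1) and (3). For (2), choose $R$ so large that $3c\rho\Lambda(\rho)\le\rho^{1+\delta}$ for all $\rho\ge R$. Then (3.2) is at most $3(t_h/\mu)^{1+\delta}$.

For (4), take $R=1$. In Case 1, replace the exact minimization by three $t$-steps for the field consisting of $g_i(x,\cdot)+N_{K_i}$ and the anchors. This adds at most $\frac t7\|x_i-y\|$ to the residual, so Lemma 3.3(2) still applies. We claim that each of these steps costs $O(\sqrt{1+L_i/t})$ gradient calls.

If $t\ge3L_i$, linearize $f_i(x,\cdot)$ at the starting point $u$ and minimize, which amounts to a projection. The residual is $g_i(x,y)-g_i(x,u)$, of norm at most $\frac t3\|y-u\|$.

If $t<3L_i$, use Lemma 3.5 with $t'=3L_i$. For the halvings use FISTA [4], placing the anchors and the constraint in its proximal term. After $k$ gradient calls from $u$, its objective error is at most $2L_i\|u-z\|^2/(k+1)^2$. So a halving with anchor weight $s$ costs $O(\sqrt{L_i/s})$ calls, and summing over $s=2^kt$ proves the claim.

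Multiplying (3.2) by $O(\sqrt{1+L_i/t_h})$ gives at most $C_m\sqrt{t_h(t_h+L_i)}/\mu$ calls, which proves (4). □

## 4. Pipelined algorithm

In this section we work in the Euclidean case. To save rounds, we let block $i$ run $p_i$ stages behind a common clock. It then sees block $j$ with delay
$$\tau_{ij}(p)=\max\{0,\,1+p_j-p_i\}.$$
Let $H(p)$ be the symmetric part of the matrix $(\beta_{ij}\tau_{ij}(p))$. The next lemma shows that the best choice of delays is dual to the circulation problem (2.4).

**Lemma 4.1.** *We have $\chi=\inf_{p\in\mathbb R^m}\lambda_{\max}(H(p))$. Moreover, there are $p\in\{0,\dots,m-1\}^m$ and a vector $a>0$ such that $H(p)a\le2\chi a$.*

**Proof.** Fix $a$ in (2.4), and introduce multipliers $p_i$ for the circulation equations. By linear programming duality, the maximum over $\varphi$ equals
$$\min_p\sum_{i,j}\beta_{ij}\tau_{ij}(p)\,a_ia_j.$$
After the substitution $a_i=\sqrt{s_i}$, this sum is convex in $p$ and concave in $s$ on the simplex. By Sion's theorem [19] we may exchange the maximum over $s$ and the infimum over $p$. Since $H(p)$ is nonnegative, the maximum over $s$ is $\lambda_{\max}(H(p))$.

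For real $p$, put $p_i'=\lfloor2p_i\rfloor$. Then $1+p_j'-p_i'<2(1+p_j-p_i)$, so $\tau(p')\le2\tau(p)$ entrywise. Replacing the distinct values of $p'$ by their ranks $0,1,\dots$ increases no delay. Thus one of the finitely many $p\in\{0,\dots,m-1\}^m$ satisfies $\lambda_{\max}(H(p))\le2\chi$. Form $a$ from the Perron vectors of the irreducible diagonal blocks of $H(p)$. □

Fix such $p$ and $a$, and write $\tau_{ij}=\tau_{ij}(p)\in\{0,\dots,m\}$. For $1\le s\le m$ put
$$w_{is}^{\rm in}=\sum_{j:\tau_{ij}=s}\beta_{ij}\frac{a_j}{a_i},\qquad w_{is}^{\rm out}=\sum_{j:\tau_{ji}=s}\beta_{ji}\frac{a_j}{a_i},\qquad w_{is}=w_{is}^{\rm in}+w_{is}^{\rm out}+\mu\mathbf 1_{\{s=1\}}.$$
Then
$$\sum_ss\,w_{is}=2\frac{(H(p)a)_i}{a_i}+\mu\le4\chi+\mu.\tag{4.1}$$

**Algorithm 4.2.**

**Initialization.** *Put $x^n=x^0$ for $n\le0$. For $0\le s\le m$, let $X_i^{n,s}$ be the profile whose $j$-th component is $x_j^n$ if $\tau_{ij}\le s$, and $x_j^{n-\tau_{ij}}$ otherwise. For $s\ge1$ write*
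$$c_i^{n,s}=g_i(X_i^{n,s},x_i^n)-g_i(X_i^{n,s-1},x_i^n).$$

**Iterative steps.** *At stage $n+p_i$, where $n\ge1$, block $i$ does the following.*

**Step 1.** *Evaluate $c_i^{n-s,s}$ for $s=1,\dots,m$.*

**Step 2.** *Compute*
$$x_i^n=\operatorname*{argmin}_{y\in K_i}\Big\{f_i(X_i^{n,0},y)+\sum_{s=1}^m\Big(\langle c_i^{n-s,s},y\rangle+\frac{w_{is}}2\|y-x_i^{n-s}\|^2\Big)\Big\}.$$

**Remark 4.3.** These steps use $x_j^{n'}$ only for $n'\le n-\tau_{ij}$. Such a point was computed at a stage no later than $n-\tau_{ij}+p_j\le n+p_i-1$. Step 2 is a program call, because the linear terms only shift an anchor. Hence each stage takes two rounds, and $x^1,\dots,x^N$ are available after $2(N+m-1)$ rounds.

**Lemma 4.4.** *For every $z\in K$ and $N\ge1$,*
$$\sum_{n=1}^N\langle A(x^n),x^n-z\rangle\le\Big(2\chi+\frac\mu2\Big)\|x^0-z\|^2.$$

**Proof.** By $(C2)$, $\|c_i^{n,s}\|\le\sum_{j:\tau_{ij}=s}\beta_{ij}\|x_j^n-x_j^{n-s}\|$. Put
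$$P^{n,s}=\frac12\sum_iw_{is}^{\rm out}\|x_i^n-x_i^{n-s}\|^2.$$
Young's inequality with weights $a_j/a_i$ shows that, for all vectors $u_i$,
$$\sum_i|\langle c_i^{n,s},u_i\rangle|\le\frac12\sum_iw_{is}^{\rm in}\|u_i\|^2+P^{n,s}.\tag{4.2}$$
Define
$$E^{n,s}=\sum_i\Big(\frac{w_{is}}2\|x_i^n-z_i\|^2-\langle c_i^{n,s},x_i^n-z_i\rangle\Big),\qquad V^{n,s}=E^{n,s}+P^{n,s}.$$
By (4.2), $V^{n,s}\ge0$.

Since $X_i^{n,m}=x^n$, we have $A_i(x^n)=g_i(X_i^{n,0},x_i^n)+\sum_sc_i^{n,s}$. The optimality condition of Step 2 therefore gives
$$\begin{aligned}\langle A(x^n),x^n-z\rangle&\le\sum_{i,s}\big\langle c_i^{n,s}-c_i^{n-s,s}-w_{is}(x_i^n-x_i^{n-s}),\,x_i^n-z_i\big\rangle\\&=\sum_s(E^{n-s,s}-E^{n,s})-\sum_{i,s}\Big(\langle c_i^{n-s,s},x_i^n-x_i^{n-s}\rangle+\frac{w_{is}}2\|x_i^n-x_i^{n-s}\|^2\Big).\end{aligned}$$
Apply (4.2) at time $n-s$ with $u_i=x_i^n-x_i^{n-s}$. The right-hand side is then at most $\sum_s(V^{n-s,s}-V^{n,s})$.

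Now sum over $n$. For each $s$ the sum telescopes, leaving at most the $s$ initial terms $V^{1-s,s},\dots,V^{0,s}$. Each of them equals $\frac12\sum_iw_{is}\|x_i^0-z_i\|^2$, and (4.1) finishes the proof. □

**Theorem 4.5.** *In the Euclidean case under $(C1)$–$(C3)$, a deterministic method achieves (2.3) in at most $(16\chi/\mu+2m+4)\lceil\log_2(1/\varepsilon)\rceil$ rounds.*

**Proof.** Take $N=\lceil8\chi/\mu\rceil+2$ and $z=x^*$ in Lemma 4.4. We have $\langle A(x^n),x^n-x^*\rangle\ge\mu\|x^n-x^*\|^2$. So the average $\bar x$ of $x^1,\dots,x^N$ satisfies $\|\bar x-x^*\|^2\le\frac14\|x^0-x^*\|^2$. Restart from $\bar x$ and count rounds by Remark 4.3. □

## 5. Lower bounds

We take $K_i=M_i=\mathbb R^d$ and $x^0=0$. The hard problems are built from one random orthogonal matrix. The following lemma is an asymptotic form of the block Krylov reduction of [5].

**Lemma 5.1.** *Fix integers $N\ge0$ and $J,\ell\ge1$, and a number $r\in(0,1)$. Let $O$ be a Haar-distributed orthogonal matrix on $\mathbb R^d$, let $e$ be a fixed unit vector, and put $w=(I-rO)^{-1}e$. A randomized method asks $N$ successive questions. Each question consists of $J$ vectors $u$, and the answer consists of all $O^ju$ with $-\ell\le j\le1$. The method then outputs $J$ vectors. These outputs lie in a random subspace $E$ such that*
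$$\frac{\operatorname{dist}(w,E)}{\|w\|}\longrightarrow r^{N+1}\quad\text{in probability as }d\to\infty.$$

**Proof.** We reveal a growing family $\mathcal V$ of unit vectors, arranged in strings $O^\alpha g,O^{\alpha+1}g,\dots,O^\omega g$. Initially the only string is $e$. There are three operations:

- Start a new string with a unit vector that is orthogonal to $\mathcal V$ and is determined by what has been revealed and by the random seed.
- Extend a string by one vector on the right.
- Extend a string by one vector on the left.

Conditionally on the seed and on $\mathcal V$, the matrix $O$ is uniformly distributed among the orthogonal maps that send each vector of a string to its successor.

We claim that, after any fixed sequence of operations, the Gram matrix of $\mathcal V$ tends to the identity in probability. Starting a string preserves this property. For an extension on the right, let $v$ be the end of the string, and let $D$ be the span of the vectors that already have a successor. Write $v=v'+v''$ with $v'\in D$ and $v''\perp D$. By induction, $\|v'\|\to0$ in probability. Conditionally, $Ov''$ is uniform on a sphere of radius at most one in $(OD)^\perp$. So its inner product with any vector of $\mathcal V$ has second moment at most $1/(d-|\mathcal V|)$. This proves the claim for right extensions. Left extensions are handled in the same way, using $O^{-1}$.

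For each vector in a question, start a string with its normalized component orthogonal to the current family. If that component vanishes, use any orthogonal unit vector. Then extend every string once on the right and $\ell$ times on the left. The answer to the question is now determined.

After the last question, start strings for the outputs in the same way, and let $E$ be the span of the resulting family. The string of $e$ ends at $O^Ne$. Extend it further to $O^ne$, for a fixed $n>N$. By the claim, $w_n=\sum_{j\le n}r^jO^je$ satisfies
$$\|w_n\|^2\to\sum_{j=0}^nr^{2j},\qquad\operatorname{dist}^2(w_n,E)\to\sum_{j=N+1}^nr^{2j}.$$
Since $\|w-w_n\|\le r^{n+1}/(1-r)$, letting $n\to\infty$ completes the proof. □

**Theorem 5.2.** *Fix $m$, $\mu$, $\beta$ and $\varepsilon$. Suppose that a randomized method achieves (2.3) with probability at least $\frac12$ on every Euclidean problem satisfying $(C1)$–$(C3)$, in every dimension.*

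1. *If it always uses at most $N$ rounds, then*
$$N+1\ge\frac\chi\mu\log\frac1\varepsilon.$$
2. *If it always makes at most $N$ calls to block $i$, then*
$$N+1\ge\frac{\beta_i^*}{m\mu}\log\frac1\varepsilon.$$
3. *Let $L_j\ge\max\{4\mu,\beta_j^*\}$ for all $j$, and require success only on problems that also satisfy $(C4)$. If the method accesses block $i$ only through at most $N$ gradient calls, then*
$$N+1\ge\frac1{49m}\sqrt{\frac{\kappa_iL_i}\mu}\,\log\frac1\varepsilon.$$

*Statements (2) and (3) hold even if all the other blocks are known to the method.*

**Proof.** We use $f_i(x,y)=\psi_i(x,y)-\psi_i(x,x_i)$, where
$$\psi_i(x,y)=\frac12\langle Q_iy,y\rangle+\Big\langle\sum_jB_{ij}x_j-h_i,\ y\Big\rangle.$$
Conditions $(C1)$ and $(C2)$ hold if each $Q_i$ is symmetric positive semidefinite and $\|B_{ij}\|\le\beta_{ij}$. Unless stated otherwise, $Q_i=\mu I$, $B_{ij}=0$ and $h_i=0$. When all $\beta_{ii}$ vanish, this is a game with quadratic costs.

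In each construction, every component of $x^*$ is a multiple of $w=(I-rO)^{-1}e$. Each counted call or round can be answered with one question of Lemma 5.1. The relative error is thus at least $\operatorname{dist}(w,E)/\|w\|$, and letting $d\to\infty$ gives
$$(N+1)\log(1/r)\ge\log(1/\varepsilon).\tag{5.1}$$
It remains to construct the problems and estimate $r$.

**1)** Assume $\chi>0$, and let $(a,\varphi)$ be optimal in (2.4). Put $\varphi_i=\sum_j\varphi_{ij}$. The support of a circulation is a disjoint union of strongly connected pieces. One of them, $C$, satisfies
$$\sum_{i\in C}\varphi_i\ge\chi\sum_{i\in C}a_i^2.$$
On $C$ all $a_i$ and $\varphi_i$ are positive. For $i,j\in C$ put
$$Q_i=\Big(\mu+\frac{\varphi_i}{a_i^2}\Big)I,\qquad B_{ij}=-\frac{\varphi_{ij}}{a_ia_j}O.$$
With $u_i=x_i/a_i$, the quadratic form of the linear part of $A$ is
$$\mu\|x\|^2+\sum_{i,j\in C}\varphi_{ij}\langle u_i,u_i-Ou_j\rangle=\mu\|x\|^2+\frac12\sum_{i,j\in C}\varphi_{ij}\|u_i-Ou_j\|^2.$$
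The equality holds because $\varphi$ is a circulation, and it proves $(C3)$.

The matrix $\big(\varphi_{ij}/(\varphi_i+\mu a_i^2)\big)_{i,j\in C}$ is irreducible, with row sums less than one. Let $r\in(0,1)$ be its Perron root and $\xi>0$ its Perron vector. With $h_i=a_i^{-1}(\varphi_i+\mu a_i^2)\xi_ie$, substitution shows that $x_i^*=a_i\xi_iw$ for $i\in C$. Jensen's inequality, applied to the eigenvalue equation, gives
$$\log r+\log\Big(1+\frac{\mu a_i^2}{\varphi_i}\Big)+\log\xi_i\ge\sum_j\frac{\varphi_{ij}}{\varphi_i}\log\xi_j.$$
Multiply by $\varphi_i$ and sum over $C$. The terms in $\xi$ cancel, again because $\varphi$ is a circulation. Therefore
$$\log\frac1r\le\frac{\mu\sum_Ca_i^2}{\sum_C\varphi_i}\le\frac\mu\chi.$$
The vectors $Ox_j$ determine the whole function $f_i(x,\cdot)$, so a round needs only one question. Now apply (5.1).

**2)** Assume $b=\beta_i^*>0$. Relabel the blocks so that $i=1$ and $1\to2\to\dots\to k\to1$ is a cycle with all weights at least $b$. Put
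$$Q_j=(\mu+b)I,\qquad B_{j,j-1}=-bI\qquad(2\le j\le k),\tag{5.2}$$
and
$$Q_1=(\mu+b)I,\qquad B_{1k}=-bO,\qquad h_1=(\mu+b)e.$$
The quadratic form is
$$\mu\|x\|^2+\frac b2\|x_1-Ox_k\|^2+\frac b2\sum_{j=2}^k\|x_j-x_{j-1}\|^2,$$
so $(C3)$ holds. With $q=b/(b+\mu)$ and $r=q^k$, the solution is $x_j^*=q^{j-1}w$ for $j\le k$. Only block 1 depends on $O$, and $\log(1/r)\le m\mu/b$. Now apply (5.1).

**3)** Relabel as before, and write $L=L_1$ and $\beta^*=\beta_1^*$.

Suppose first that $\beta^*\ge48m\mu$. Put $b=\beta^*/6$, $q=b/(b+\mu)$ and $\ell=\lfloor\sqrt{L/\beta^*}\rfloor\ge1$. Use (5.2) together with
$$Q_1=(\mu+b)I+b\ell^2(2I-O-O^{-1}),\qquad B_{1k}=b(O^{-\ell}-2I).$$
Then $\|B_{1k}\|\le3b\le\beta^*$ and $\|Q_1\|\le\mu+b+4b\ell^2\le L$. For the other blocks on the cycle, $\|Q_j\|\le\beta^*\le\beta_j^*\le L_j$. Thus $(C2)$ and $(C4)$ hold.

To check $(C3)$, let $u=(O^\ell-I)x_1$. Then $\|u\|\le\ell\|(O-I)x_1\|$ and $\langle u,x_1\rangle=-\frac12\|u\|^2$. The quadratic form minus $\mu\|x\|^2$ is therefore at least
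$$\frac b2\|x_k-x_1\|^2+b\langle u,x_k\rangle+b\|u\|^2=\frac b2\|x_k-x_1+u\|^2\ge0.$$

At the solution $x_j=q^{j-1}x_1$ for $j\le k$. The equation of block 1 becomes $\Phi(O)x_1=h_1$, where
$$\Phi(\omega)=\mu+b+bq^{k-1}(\omega^{-\ell}-2)+b\ell^2(2-\omega-\omega^{-1}).$$
We have $0<\Phi(1)\le k\mu$ and $q^{k-1}\ge\frac78$. For $\eta=4k\mu/b\le\frac12$,
$$\Phi(e^{\eta/\ell})\le k\mu-\tfrac78b(1-e^{-\eta})\le k\mu-\tfrac{21}{32}b\eta<0.$$
So $\Phi(1/r)=0$ for some $r\in(0,1)$ with
$$\log\frac1r\le\frac\eta\ell\le\frac{48m\mu}{\sqrt{L\beta^*}}\le49m\sqrt{\frac\mu{\kappa_1L}}.$$
Factor $\Phi(\omega)=(1-r\omega)G(\omega)$, where $G$ is a Laurent polynomial with exponents in $[-\ell,0]$. With $h_1=G(O)e$ we obtain $x_1^*=w$. A gradient call at $(x,y)$ is answered by one question about $x_k$, $y$ and $e$. Hence (5.1) gives the assertion.

If $\beta^*<48m\mu$, use no coupling and take
$$Q_1=\mu I+\frac{L-\mu}4(2I-O-O^{-1}).$$
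The same factorization applies, with $\ell=1$ and $r=(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$. Since $L\ge4\mu$ and $\kappa_1\le49m$,
$$\log\frac1r\le3\sqrt{\frac\mu L}\le21\sqrt m\,\sqrt{\frac\mu{\kappa_1L}}.$$
Again (5.1) gives the assertion. □

**Remark 5.3.** Theorems 3.7, 4.5 and 5.2 give the three results stated in the introduction. The lower bounds use Euclidean problems. They limit any guarantee that is valid on all Hadamard manifolds, but they make no claim about a particular curved manifold. We do not know whether the logarithmic factor in Theorem 3.7(1) is necessary, or whether Theorem 4.5 holds on curved manifolds.
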